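# Soft-DTW Between Noisy Time Series: KPZ Limit and Tracy–Widom Fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft-DTW is known to grow quadratically with the time shift between two signals whose background is exactly constant. Recorded signals have noisy backgrounds. Aligning two noise sequences is a directed polymer problem in which $n^2$ costs are generated by only $2n$ random samples. We determine its fluctuations at high temperature, for every noise law and every bounded symmetric cost. Soft-DTW splits into an explicit statistic of each series and an interaction term asymptotically distributed as the solution of the Kardar–Parisi–Zhang (KPZ) equation. The result extends polynomially below the critical smoothing $\beta\asymp n^{1/4}$. There the raw score is Gaussian and the corrected score has GUE Tracy–Widom fluctuations, even for binary sequences. As an application, we obtain the limiting law of the response of spatio-temporal alignments to time shifts under noise.

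## 1 Introduction

A dissimilarity is useful when the differences it reports can be told apart from those produced by noise. For soft-DTW (Cuturi and Blondel, 2017), this calls for the law of the score of two noisy recordings, jointly over the shifts one hopes to detect. We find that law for long series and large smoothing.

**Time shifts.** Janati et al. (2019) combine soft-DTW with an unbalanced transport cost to define Spatio-Temporal Alignments (STA). Their main theorem explains why STA sees latencies. Delaying an event reduces the number of alignments of zero cost, and inequalities on Delannoy numbers turn this loss into a quadratic lower bound. The argument needs a constant background and a very small smoothing parameter $\beta$. Janati et al. (2022) treat every $\beta$ for Dirac signals, again on a constant background. With noise, the count of alignments becomes a random partition function.

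**Alignments and polymers.** Hwa and Lässig (1996) predicted that the alignment of random sequences belongs to the KPZ universality class. Their argument discards the correlations between costs that share rows and columns. Tracy–Widom limits are known when these costs are replaced by independent variables (Majumdar and Nechaev, 2005). For polymers with independent weights, Alberts et al. (2014a) obtain the KPZ equation at temperature $n^{1/4}$, and Krishnan and Quastel (2018) and Ransford (2023) obtain Tracy–Widom limits at lower diverging temperatures. For actual random words, the known limit is Gaussian: Houdré and Işlak (2014) prove it for longest common subsequences under a variance condition. To our knowledge, no KPZ limit law has been proved for the alignment of two independent sequences over a fixed alphabet.

**Our contributions.** We show that both behaviors occur, and we separate them. For independent i.i.d. series of length $n$ and $\beta=n^{\alpha}$, with $\alpha$ in an interval below $1/4$,

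$$-\frac{\mathrm{sdtw}_\beta(x,y)}{\beta}=R(x)+R(y)-\frac t{24}+\Big(\frac t2\Big)^{1/3}\chi_n,\qquad t\asymp \frac n{\beta^4}.$$

Here $R$ is explicit and asymptotically Gaussian, and $\chi_n$ converges to the GUE Tracy–Widom law. The row and column correlations produce fluctuations larger than the KPZ term, but all of these are contained in $R$. This follows from a comparison with the KPZ equation that has additive error $o(1)$ and holds jointly over shifts (Theorem 1). The same comparison gives the quadratic shift law under noise, with its exact coefficient and its random correction.

**Structure.** Section 2 recalls soft-DTW and the KPZ equation. Section 3 constructs $R$ and proves the main theorem. Section 4 derives the limit laws and applies them to STA. The moment estimate used in Section 3 is proved in the appendix.

**Notation.** We set $c=1+\sqrt2$, $z_0=1/\sqrt2$ and $\lambda=1/(1-z_0)$. The letter $C$ denotes absolute constants. The centered Gaussian density of variance $\sqrt2\,n$ is $g_n$. We write $x_{i:j}=(x_i,\dots,x_j)$. For a probability measure $\mu$, $\|\cdot\|$ is the norm of $L^2(\mu)$ or $L^2(\mu\otimes\mu)$. A kernel is *degenerate* if its $\mu$-integral in either variable vanishes for every value of the other.

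## 2 Background on soft-DTW and the KPZ equation

### 2.1 Soft dynamic time warping

Let $\mathcal A_{m,n}$ be the set of lattice paths from $(1,1)$ to $(m,n)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$. For a bounded, measurable, symmetric cost $\delta$, set $K=e^{-\delta/\beta}$ and

$$\mathrm{sdtw}_\beta(x_{1:m},y_{1:n})=-\beta\log\sum_{\pi\in\mathcal A_{m,n}}\ \prod_{(i,j)\in\pi}K(x_i,y_j).$$

Throughout, the samples $(x_i)_{i\in\mathbb Z}$ and $(y_j)_{j\in\mathbb Z}$ are independent with common law $\mu$. The strength of the noise is measured by the doubly centered cost

$$h(a,b)=\delta(a,b)-\int\delta(a,\cdot)\,d\mu-\int\delta(\cdot,b)\,d\mu+\iint\delta\,d\mu\,d\mu .$$

We set $s=\|h\|$ and $\sigma=(1+z_0)s/\beta$.

### 2.2 The KPZ equation

Let $\mathcal Z_{a,b}(u,u')$ be the fundamental solution, between times $a$ and $b$, of

$$\partial_n\mathcal Z=\tfrac1{\sqrt2}\,\partial_u^2\mathcal Z+\sigma\,\mathcal Z\,\xi ,$$

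where $\xi$ is space-time white noise. The narrow-wedge KPZ solution with its parabola removed, and its intrinsic time, are

$$\mathcal H(n,u)=\log\frac{\mathcal Z_{0,n}(0,u)}{g_n(u)},\qquad t=\frac{\sigma^4n}{\sqrt2}.$$

We use the following facts (Bertini and Cancrini, 1995; Alberts et al., 2014b). The kernels $\mathcal Z$ are positive, satisfy the Chapman–Kolmogorov equation, and are independent over disjoint time intervals. Their moments are

$$\mathbb E\prod_{\alpha=1}^p\frac{\mathcal Z_{0,\ell}(u_\alpha,u'_\alpha)}{g_\ell(u'_\alpha-u_\alpha)}=\mathbb E\exp\Big(\sigma^2\sum_{\alpha<\gamma}\mathcal L_{\alpha\gamma}\Big).\tag{1}$$

Here $\mathcal L_{\alpha\gamma}$ is the occupation density at $0$ of the difference of bridges $\alpha$ and $\gamma$. These are independent Brownian bridges of variance rate $\sqrt2$, and bridge $\alpha$ runs from $u_\alpha$ to $u'_\alpha$ in time $\ell$. For $\sigma^4\ell\le1$, the chaos expansion and hypercontractivity give

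$$\mathbb E\big(\mathcal Z_{0,\ell}(u,u')/g_\ell(u'-u)-1\big)^6\le C\sigma^6\ell^{3/2}.\tag{2}$$

By Amir et al. (2011) and scaling, $\mathcal H(n,\cdot)$ is stationary, its one-point law depends only on $t$, and

$$\frac{\mathcal H(n,u)+t/24}{(t/2)^{1/3}}\Longrightarrow F_{\rm GUE}\qquad(t\to\infty).\tag{3}$$

Together with positivity and $L^2$-continuity in $\sigma$, this makes the family $\mathcal H/(1+t)$, $t\ge0$, tight.

## 3 Soft-DTW under noise follows the KPZ equation

In this section $\varepsilon$ is a small number with $\|\delta\|_\infty/\beta\le\varepsilon$.

**A Sinkhorn normalization.** We first split $K$ into a solvable part and a degenerate perturbation. The splitting solves a symmetric Sinkhorn equation.

**Lemma 1.** *There is a function $q=\sqrt2+O(\varepsilon)$ such that*

$$q(a)\int K(a,b)q(b)\,d\mu(b)=1+\int K(a,b)\,d\mu(b).$$

*The kernel $w=K\,(q\otimes q-1)-1$ is degenerate, and $w=-h/\beta+O(\varepsilon^2)$ uniformly.*

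*Proof.* With $q=\sqrt2(1+f)$, the equation reads $f+\int f\,d\mu=\Psi(f)$. Here $\Psi(0)=O(\varepsilon)$, and $\Psi$ is $O(\varepsilon)$-Lipschitz in the supremum norm on a ball of radius $C\varepsilon$. The left side is an invertible linear map, so the contraction principle gives $f$. The equation says exactly that $w$ is degenerate. Finally, $w(a,b)=-\delta(a,b)/\beta+2f(a)+2f(b)+O(\varepsilon^2)$, and double centering gives the last claim. ∎

Put $z=1/q$ and $A=z/(1-z)$. We call rows and columns *vertices*, and we regard a cell as an edge between its row and its column. Subscripts denote evaluation at the corresponding samples, as in $z_v$ and $w_{vv'}$.

Given the samples, give each vertex an independent *duration* $N_v\ge1$ with

$$\mathbf P(N_v=r)=(1-z_v)z_v^{\,r-1}.$$

Starting from a cell, run through the rows and the columns simultaneously, holding each for its duration. The successive distinct cells form a random alignment. It is a Markov chain, because durations are memoryless. We write $\mathbf E$ for expectation given the samples and $\mathbb E$ for the full expectation.

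**Proposition 1.** *Start at $(1,1)$, and let $\mathcal D_{m,n}$ be the event that the first $m$ rows and the first $n$ columns have equal total duration. Then*

$$e^{-\mathrm{sdtw}_\beta(x_{1:m},y_{1:n})/\beta}=\prod_{i\le m}A(x_i)\prod_{j\le n}A(y_j)\ \mathbf E\Big[\prod_{\text{cells up to }(m,n)}(1+w);\ \mathcal D_{m,n}\Big].$$

*Proof.* We have $A_v\mathbf P(N_v=r)=z_v^r$. A choice of durations in $\mathcal D_{m,n}$ is the same as a path in $\mathcal A_{m,n}$ with a positive holding time in each cell. Summing over the holding time of a cell gives $\sum_{r\ge1}(z_vz_{v'})^r=1/(q_vq_{v'}-1)$. Its product with $1+w_{vv'}$ is $K_{vv'}$. ∎

This geometric series is the one behind the positivity theorem of Cuturi et al. (2007).

**The one-series statistic.** Define

$$\psi=\frac{z-\int z\,d\mu}{z_0},\qquad \varphi(a)=\int w(a,\cdot)\,\psi\,d\mu,\qquad G(a,a')=\int w(a,\cdot)\,w(a',\cdot)\,d\mu,$$

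and $\theta_d=z_0(\sqrt2-1)^{d-1}$ for $d\ge1$. The function $\varphi$ is centered, the kernel $G$ is degenerate, and both are $O(\varepsilon^2)$.

Cutting the random alignment at its diagonal steps splits it into trees, which we call *components*. Under $\mathbb E$, the components and the samples they carry are i.i.d. Their law is invariant under exchanging rows and columns. Their total duration has an exponential tail, since each tick produces a diagonal step with probability bounded below. For one component, let

$$Y=\sum_{\{v,v'\}}w_{vv'}(1-c\varphi_v-c\varphi_{v'})+\sum_{v,\{v',v''\}}w_{vv'}w_{vv''}\big(1-\theta_{|v'-v''|}G_{v'v''}\big).$$

The sums run over its edges and over its unordered pairs of distinct adjacent edges. Set $\kappa=\mathbb EY/\mathbb E[\mathrm{cols}]$, where cols is its number of columns.

**Definition 1.** For a series $x$ of any length,

$$R(x)=\sum_i\Big[\log A(x_i)+\frac\kappa2-\log\big(1-c\varphi(x_i)\big)\Big]-\sum_{i<i'}\log\big(1-\theta_{i'-i}G(x_i,x_{i'})\big).$$

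**Lemma 2.** *We have $\kappa=O(\varepsilon^3)$ and, for one component,*

$$\mathbb E\Big[e^{-\kappa(\mathrm{rows}+\mathrm{cols})/2}\prod(1+w)\Big]=1+O(\varepsilon^4).$$

*Proof.* Given the durations, the samples are independent with densities $1+\tau_v$ with respect to $\mu$, where $|\tau_v|\le C\varepsilon N_ve^{C\varepsilon N_v}$. By degeneracy, when we integrate a product over edges, the density at each leaf can be replaced by $\tau_v$. A nonempty forest has at least two leaves. Thus single edges contribute $O(\varepsilon^3)$ and all larger edge sets together contribute $O(\varepsilon^4)$. The constants are integrable by the exponential tail. Hence $\mathbb EY$ and $\mathbb E\prod(1+w)-1$ both equal $\mathbb E\sum w+O(\varepsilon^4)$. We conclude with $\mathbb E[\mathrm{rows}]=\mathbb E[\mathrm{cols}]$. ∎

**Blocks.** For a small absolute $\eta>0$, fix

$$\varepsilon=n^{-1/4+\eta},\qquad \rho=n^{3\eta},\qquad W=\lceil\rho\sqrt n\rceil,\qquad \Delta=\lceil n^{7\eta}\rceil .$$

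We write $\tilde O(\omega)$ for $O(\omega\Delta^C)$, with $C$ independent of $\eta$. A quantity is *negligible* if it is $O(e^{-\Delta/C})$. We choose $\eta$ so that each of the finitely many errors $\tilde O(n^{-b})$ with $b>0$ below tends to zero.

Divide the columns $1,\dots,n$ into $B=\lfloor n^{1/6}\rfloor$ blocks of nearly equal length. Consider a block $(a,a+\ell]$, so that $\ell\asymp n^{5/6}$. Its *active* vertices are its columns and the rows in $(a-W,a+\ell-W]$. Its *frozen* vertices are the rows in $(a+\ell-W,a+\ell+W]$. The weight of an alignment in this block is

$$\mathcal W=e^{-\kappa\ell}\prod_{\text{cells in the block}}(1+w_{vv'})\prod_{v\text{ active}}(1-c\varphi_v)\prod_{0<v'-v\le\Delta}(1-\theta_{v'-v}G_{vv'}).\tag{4}$$

The last product runs over pairs of active rows and pairs of active columns.

A pair of real offsets $(u,u')$ is *admissible* if $|u|,|u'|<W$ and $|u'-u|\le\rho\sqrt\ell$. For such a pair, start the alignment at $(a+1+\lfloor u\rfloor,a+1)$. Let $U(u,u')$ be the $\mathbf E$-expectation of $\mathcal W$ on the event that

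- the first cell of column $a+\ell+1$ lies in row $a+\ell+1+\lfloor u'\rfloor$, and
- all active and frozen vertices have duration at most $\Delta$.

Set $U=0$ on other pairs. In the last block, we also require the exit step to be diagonal, and we divide $U$ by $1-z_0$. The kernel $U$ depends only on the active and frozen samples.

**Proposition 2.** *Outside a set of frozen samples of negligible probability, for all $p\le6$ and all admissible pairs,*

$$\mathbb E\Big[\prod_{\alpha=1}^p\frac{U(u_\alpha,u'_\alpha)}{g_\ell(u'_\alpha-u_\alpha)}\ \Big|\ \text{frozen samples}\Big]=\mathbb E\prod_{\alpha=1}^p\frac{\mathcal Z_{0,\ell}(u_\alpha,u'_\alpha)}{g_\ell(u'_\alpha-u_\alpha)}+\tilde O(\varepsilon).$$

*Sketch of proof.* The left side involves $p$ alignments, which interact even when far apart because they read the same samples. A cluster expansion lists these interactions up to order $\varepsilon^4$. The last two products in (4) center all the long-range ones. What remains is the number of shared cells, which yields (1). The full proof is in Appendix A.

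**Comparison with the KPZ equation.** We now replace the blocks one at a time by the continuum kernels. This is Lindeberg's method. Krishnan and Quastel (2018) apply it to single polymer weights, Caravenna et al. (2023) to coarse-grained variables, and Tsai (2024) to time slices.

For random vectors, write $X_n\simeq X'_n$ if $\mathbb Ef_n(X_n)-\mathbb Ef_n(X'_n)\to0$ for every sequence of 1-Lipschitz functions with $|f_n|\le1$.

**Theorem 1.** *There is an absolute $\eta>0$ with the following property. Let $n\to\infty$, and let $(\mu,\delta,\beta)$ depend on $n$ in any way such that $\|\delta\|_\infty/\beta\le n^{-1/4+\eta}$. Put*

$$F(k)=-\frac{\mathrm{sdtw}_\beta(x_{1:n+k},y_{1:n})}\beta-R(x_{1:n+k})-R(y_{1:n})-\log\big((1-z_0)g_n(k)\big).$$

*For fixed $J$ and any integers $|k_1|,\dots,|k_J|\le n^{1/2+\eta}$,*

$$\big(F(k_l)\big)_{l\le J}\ \simeq\ \big(\mathcal H(n,k_l)\big)_{l\le J}.$$

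*The test functions may also depend on $(x_i)_{i>n-W}$ and $(y_j)_{j>n}$, with $\mathcal H$ independent of the samples.*

*Proof.* By mollification, it suffices to treat $f_n$ with uniformly bounded derivatives up to order six.

*Step 1: replacement.* Let $U_r$ be the kernel of block $r$, and set

$$\hat Z(k)=\frac1{g_n(k)}\int\prod_{r=1}^BU_r(u_{r-1},u_r)\,du_1\cdots du_{B-1},\qquad u_0=0,\ u_B=k.$$

Define $\hat{\mathcal Z}(k)$ in the same way from the kernels $\mathcal Z$ restricted to admissible pairs. Replace the kernels in the order $r=1,\dots,B$.

At step $r$, condition on everything except the active samples and the white noise of block $r$. Later kernels do not use these samples, nor does the test function, and earlier kernels have already been replaced. Coordinate $l$ therefore has the form $M_lX_l$ before the replacement and $M_lX'_l$ after it. Here $M_l>0$ is fixed by the conditioning. The variables $X_l$ and $X'_l$ are the averages of $U_r/g_\ell$ and $\mathcal Z/g_\ell$ against one fixed probability measure on admissible pairs.

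The function $X\mapsto f_n((\log M_l+\log X_l)_l)$ is bounded and has bounded derivatives on $[1/2,2]^J$. On the whole positive orthant it thus differs from its Taylor polynomial of degree five at $(1,\dots,1)$ by $O(\sum_l(X_l-1)^6)$. By Proposition 2, the moments of $X$ and $X'$ of degree at most six agree up to $\tilde O(n^{-1/4})$. By (2) and Jensen's inequality, $\mathbb E(X'_l-1)^6\le C\varepsilon^6\ell^{3/2}=\tilde O(n^{-1/4})$. The $B$ replacements cost $\tilde O(n^{-1/12})$ in total, so

$$(\log\hat Z(k_l))_l\simeq(\log\hat{\mathcal Z}(k_l))_l.\tag{5}$$

*Step 2: removing the restrictions.* By Proposition 1,

$$e^{F(k)}=\frac{Q\,\tilde Z}{(1-z_0)g_n(k)},\qquad \tilde Z=e^{-\kappa(2n+k)/2}\,\mathbf E\Big[\prod(1+w);\mathcal D_{n+k,n}\Big],$$

where $Q$ is the product of all factors $1-c\varphi$ and $1-\theta G$ in the two statistics $R$. By the Markov property, $\hat Z(k)$ is the same expression with three changes. The factor $e^{-\kappa k/2}=1+o(1)$ is omitted, $Q$ is replaced by the product $\hat Q$ of the block factors, and the paths and durations are restricted.

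The variables $\varphi_v$ and $G_{vv'}$ are centered and orthogonal. Hence $\log Q=O_P(\varepsilon^2\sqrt n+\varepsilon^4n)=O_P(n^{4\eta})$. The products $Q$ and $\hat Q$ differ on $O(W)$ rows, on pairs that straddle a cut, and on pairs more than $\Delta$ apart. The last kind is negligible, so

$$\log(Q/\hat Q)=O_P(\varepsilon^2\sqrt W+\varepsilon^4W+\varepsilon^2B)=o_P(1).$$

Call a path *good* if its offsets at the cuts are at most $W/2$, their increments are at most $\rho\sqrt\ell/2$, and its components have at most $\Delta/C_0$ cells. Given the path, holding times are independent geometric variables with parameter near $1/2$. For a large constant $C_0$, a good path therefore meets the duration restrictions except with negligible probability.

To bound the other paths, tilt the law of a component by the positive weight in Lemma 2. A path has at most $n$ components, so normalizing costs at most $e^{C\varepsilon^4n}$. Under the tilted law, the differences $\mathrm{rows}-\mathrm{cols}$ are i.i.d. and symmetric, and component sizes have exponential tails. By Bernstein's inequality and a union bound, paths that are not good contribute at most

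$$e^{C\varepsilon^4n}\,n^Ce^{-\rho^2/C}$$

to $\mathbb E\tilde Z$. Since $\rho^2=n^{6\eta}$, $\varepsilon^4n=n^{4\eta}$ and $|\log g_n(k)|=O(n^{2\eta})$, we obtain

$$e^{F(k)}=(1+o_P(1))\,\hat Z(k)+O_P(e^{-\rho^2/C}).$$

A first moment bound likewise gives $e^{\mathcal H(n,k)}=\hat{\mathcal Z}(k)+O_P(e^{-\rho^2/C})$.

Finally, $t=O(n^{4\eta})$, so $\mathcal H(n,k)\ge-n^{5\eta}$ with probability tending to one. Thus $\log\hat{\mathcal Z}=\mathcal H+o_P(1)$. By (5), $\log\hat Z\ge-2n^{5\eta}$ with probability tending to one, and so $F=\log\hat Z+o_P(1)$. The theorem follows from (5). ∎

For $\delta=0$, the theorem reduces to the Delannoy asymptotics $|\mathcal A_{n+k,n}|\sim c^{2n+k}(1-z_0)g_n(k)$. Since only $\delta/\beta$ matters, it also covers fixed $\beta$ with noise of shrinking amplitude.

## 4 Limit laws and time shifts

**Gaussian and Tracy–Widom fluctuations.** Below the critical smoothing, the two parts of the score live on different scales.

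**Corollary 1.** *Fix $(\mu,\delta)$ with $s>0$, and let $\beta=n^\alpha$ with $1/4-\eta<\alpha<1/4$. For series of length $n$,*

$$\frac{-\mathrm{sdtw}_\beta(x,y)/\beta-R(x)-R(y)+t/24}{(t/2)^{1/3}}\Longrightarrow F_{\rm GUE},\qquad t=\frac{c^4s^4}{4\sqrt2}\,\frac n{\beta^4}.$$

*Moreover, $V_n=\operatorname{Var}R(x)$ is at least a positive constant times $t$, and*

$$\frac{-\mathrm{sdtw}_\beta(x,y)/\beta-2\,\mathbb ER(x)+t/24}{\sqrt{2V_n}}\Longrightarrow\mathcal N(0,1).$$

*Proof.* The first claim follows from Theorem 1 and (3), because $\log n=o(t^{1/3})$.

For the second, let $r(x_i)$ be the bracket in Definition 1. By the Efron–Stein inequality, $R-\mathbb ER$ equals, up to a term of variance $O(n\beta^{-8})=o(1)$, the martingale with increments

$$r(x_i)-\mathbb Er+\sum_{d<i}\theta_dG(x_{i-d},x_i).$$

These increments are $O(1/\beta)$. By orthogonality, the variance is at least $(n-1)\theta_1^2\|G\|^2$. This is of order $t$, since $\beta^2G$ tends to the square of the nonzero self-adjoint operator $h$. The sum of conditional variances has bounded differences $O(\beta^{-2})$, so its standard deviation is $O(\sqrt t)=o(V_n)$. The martingale central limit theorem applies to $R(x)$ and to its independent copy $R(y)$. The remaining term is $O_P(t^{1/3})=o_P(\sqrt{V_n})$. ∎

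For example, take uniform signs and $\delta(a,b)=\mathbb 1_{a\ne b}$. Then $s=1/2$, $q$ is constant, $\varphi=0$ and $w(a,b)=ab\tanh(1/2\beta)$. Up to a constant and an error $o(1)$,

$$R(x)=\tanh^2\!\Big(\frac1{2\beta}\Big)\sum_{i<i'}\theta_{i'-i}\,x_ix_{i'}.$$

For fair bits, the Tracy–Widom term is thus hidden by the empirical autocorrelations of the two words.

**Temporal shifts.** We keep the geometry of Janati et al. (2019), an event surrounded by background, and make the background noisy. Their condition on $\beta$ forces the two events to be matched. We impose this directly: the event is a symbol $*$ that costs $0$ against itself and $+\infty$ against any background sample.

Let $T=m+m'+1$. Let $x^{(k)}$ be $x_{1:T}$ with sample $m+k+1$ overwritten by $*$, and define $y^{(0)}$ likewise.

**Corollary 2.** *Suppose that $m/T$ stays in a compact subset of $(0,1)$ and that $\|\delta\|_\infty/\beta\le T^{-1/4+\eta/2}$ on background samples. Jointly over any fixed number of shifts $|k|\le T^{1/2+\eta/2}$,*

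$$\frac{\mathrm{sdtw}_\beta(x^{(k)},y^{(0)})-\mathrm{sdtw}_\beta(x^{(0)},y^{(0)})}\beta\ \simeq\ \frac{k^2}{2\sqrt2}\Big(\frac1m+\frac1{m'}\Big)+\mathcal B(0)-\mathcal B(k),$$

*where $\mathcal B(k)=\mathcal H(m,k)+\mathcal H'(m',-k)$ and $\mathcal H'$ is an independent copy of $\mathcal H$.*

*Proof.* A path of finite cost enters and leaves the cell $(*,*)$ diagonally. The score is therefore

$$\mathrm{sdtw}_\beta(x_{1:m+k},y_{1:m})+\mathrm{sdtw}_\beta(x_{m+k+2:T},y_{m+2:T}).$$

Apply Theorem 1 to the first term, letting the test function depend on the samples used by the second. Then apply it to the second term after reversing time, which preserves soft-DTW and $R$. Uniformly in $k$,

$$R(x_{1:m+k})+R(x_{m+k+2:T})=R(x_{1:T})-\log c+o(1),$$

so the statistics $R$ cancel in the difference. The factors $g_m(k)g_{m'}(-k)$ give the parabola. ∎

Within the range of Corollary 2 there are three regimes.

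- If $\beta\gg sT^{1/4}$, then $\mathcal B\to0$ by (2). The quadratic law holds with additive error $o_P(1)$.
- If $\beta\asymp sT^{1/4}$, the parabola and the KPZ correction are both of order one at shifts of order $\sqrt T$.
- If $\beta\ll sT^{1/4}$, then $\mathcal B(k)$ fluctuates on the scale $(s^4T/\beta^4)^{1/3}$ by (3). The parabola is the leading term as soon as $|k|\gg(sT/\beta)^{2/3}$.

**Spatio-temporal alignments.** STA is the case where $\delta$ is the unbalanced Sinkhorn divergence $S$. Assume that the spatial Gibbs kernel is positive definite. Then $S$ is continuous on positive histograms and vanishes only on the diagonal (Janati et al., 2019).

Let $\mu$ be any compactly supported law on positive histograms, other than a point mass. If $s=0$, continuity gives $S(a,b)=f(a)+f(b)$ on the support. The diagonal then forces $f=0$, a contradiction. So $s>0$ and both corollaries apply. In the limiting shift profile, the ground metric, the transport parameters and the spatial structure of the noise enter only through the number $s$.

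## 5 Conclusion

At high temperature, soft-DTW between noisy series is the sum of two one-series statistics and a KPZ term. This confirms a corrected form of the Hwa–Lässig prediction in that regime, and it gives the law of the response to time shifts. The exponent $\eta$ is small and we have not optimized it. Our results do not cover fixed $\beta$ with fixed noise, or classical DTW.

## References

Alberts, T., Khanin, K., and Quastel, J. (2014a). The intermediate disorder regime for directed polymers in dimension 1+1. *Ann. Probab.*, 42.

Alberts, T., Khanin, K., and Quastel, J. (2014b). The continuum directed random polymer. *J. Stat. Phys.*, 154.

Amir, G., Corwin, I., and Quastel, J. (2011). Probability distribution of the free energy of the continuum directed random polymer in 1+1 dimensions. *Comm. Pure Appl. Math.*, 64.

Bertini, L. and Cancrini, N. (1995). The stochastic heat equation: Feynman–Kac formula and intermittence. *J. Stat. Phys.*, 78.

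Caravenna, F., Sun, R., and Zygouras, N. (2023). The critical 2d stochastic heat flow. *Invent. Math.*, 233.

Cuturi, M. and Blondel, M. (2017). Soft-DTW: a differentiable loss function for time-series. *ICML*.

Cuturi, M., Vert, J.-P., Birkenes, Ø., and Matsui, T. (2007). A kernel for time series based on global alignments. *ICASSP*.

Friedli, S. and Velenik, Y. (2017). *Statistical Mechanics of Lattice Systems*. Cambridge University Press.

Houdré, C. and Işlak, Ü. (2014). A central limit theorem for the length of the longest common subsequences in random words. arXiv:1408.1559.

Hwa, T. and Lässig, M. (1996). Similarity detection and localization. *Phys. Rev. Lett.*, 76.

Janati, H., Cuturi, M., and Gramfort, A. (2019). Spatio-temporal alignments: optimal transport through space and time. arXiv:1910.03860.

Janati, H., Cuturi, M., and Gramfort, A. (2022). Averaging spatio-temporal signals using optimal transport and soft alignments. arXiv:2203.05813.

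Kotecký, R. and Preiss, D. (1986). Cluster expansion for abstract polymer models. *Comm. Math. Phys.*, 103.

Krishnan, A. and Quastel, J. (2018). Tracy–Widom fluctuations for perturbations of the log-gamma polymer in intermediate disorder. *Ann. Appl. Probab.*, 28.

Majumdar, S. N. and Nechaev, S. (2005). Exact asymptotic results for a model of sequence alignment. arXiv:q-bio/0410012.

Ransford, J. (2023). Universality of directed polymers in the intermediate disorder regime. arXiv:2304.04871.

Tsai, L.-C. (2024). Stochastic heat flow by moments. Preprint.

## Appendix A. Proofs

### A.1 Estimates on the random alignment

Let $\bar\lambda=\int(1-z)^{-1}d\mu=\lambda+O(\varepsilon)$. Call the samples *typical* if

$$\Big|\sum_{v\in I}\big((1-z_v)^{-1}-\bar\lambda\big)\Big|\le\varepsilon\Delta\sqrt{|I|}$$

for every interval $I\subset[-2n,2n]$ of rows or of columns. By Hoeffding's inequality, this fails with negligible probability.

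**Lemma 3.** *(i) For typical samples, start at $(i,j)$ and consider the cell $(i+r+u,j+r)$, with $r\ge\sqrt n$ and all indices in $[-2n,2n]$. The probabilities that it is visited, that it is the first visited cell of its column, and that it is entered diagonally are*

$$b\,g_r(u)\,(1+\tilde O(\varepsilon))+O(e^{-\Delta/C}),$$

*with $b=1+z_0$, $b=1$ and $b=1-z_0$ respectively.*

*(ii) For any samples, consider a set with at most $M$ cells per column. The number $V$ of visits to it within $r$ given consecutive columns satisfies $\mathbf E\exp(V/(CM\sqrt r))\le2$.*

*Proof.* (i) Let $D$ be the starting time of the target row minus that of the target column, and let $N,N'$ be their durations. The three events are $-N<D<N'$, $-N<D\le0$ and $D=0$. The variable $D$ is a signed sum of $2r+u$ independent geometric variables, and it is independent of $(N,N')$.

If $|u|>\sqrt{r\Delta}$, Bernstein's inequality makes both sides negligible. Otherwise,

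$$\mathbf ED=\lambda u+\tilde O(\varepsilon\sqrt r),\qquad \operatorname{Var}D=\sqrt2\lambda^2r\,(1+\tilde O(\varepsilon)).$$

For $|d|\le\Delta$, tilt $D$ exponentially so that its mean is $d$. The parameters stay in a compact subset of $(0,1)$. Fourier inversion thus gives the tilted atom at $d$ as $(2\pi\operatorname{Var}D)^{-1/2}(1+\tilde O(r^{-1/2}))$. The exponent paid for the tilt is $(d-\mathbf ED)^2/(2\operatorname{Var}D)+\tilde O(r^{-1/2})$. As $r^{-1/2}\le\varepsilon$,

$$\mathbf P(D=d)=\lambda^{-1}g_r(u)(1+\tilde O(\varepsilon)).$$

The three events allow on average $2\lambda-1$, $\lambda$ and $1$ values of $d$, up to $O(\varepsilon)$. This gives the three constants.

(ii) A sum of $r$ such geometric variables has atoms $O((r+1)^{-1/2})$. So a given cell $r$ columns ahead is visited with probability $O((r+1)^{-1/2})$. The mean of $V$ from any starting cell is then at most $CM\sqrt r$. The Markov property gives $\mathbf EV^p\le p!\,(CM\sqrt r)^p$. ∎

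### A.2 Interaction of several alignments

Fix a block and $p\le6$ entry offsets. Take $p$ families of durations $N^\alpha_v$, independent given the samples. They define $p$ alignments, called *replicas*, with weights $\mathcal W^\alpha$.

Let $\mathcal E$ be the event that every replica exits in a frozen row and has durations at most $\Delta$ at all active and frozen vertices. On $\mathcal E$, a vertex lies in at most $\Delta$ cells of each replica. Write

$$X\prec\omega\quad\text{if}\quad\mathbb E\big[\exp\big(|X|/(\omega\Delta^C)\big);\mathcal E\big]\le C .$$

This relation is stable under finite sums. It implies that $X=\tilde O(\omega)$ on $\mathcal E$ outside an event of negligible probability.

Let $L$ be the number of cells of the block shared by two replicas, summed over pairs of replicas. Applying Lemma 3(ii) to one replica given the others shows that $L\prec\sqrt\ell$.

**Lemma 4.** *Let $\Phi=\log\mathbb E[\prod_\alpha\mathcal W^\alpha\mid\text{durations, frozen samples}]$. Then*

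$$\Phi-(s/\beta)^2L\prec\varepsilon .$$

*Proof.* We will use that $\varepsilon^2\sqrt W$, $\varepsilon^3\sqrt\ell$, $\varepsilon^4W$ and $\varepsilon^5\ell$ are all $\tilde O(\varepsilon)$.

Given the durations, the samples are independent with densities $1+\tau_v$. The random functions $\tau_v$ are i.i.d., and $\mathbb E\tau_v=0$. The logarithmic derivative of $(1-z)z^{r-1}$ at $z_0$ is $(r-\lambda)/z_0$. So on $\mathcal E$,

$$\tau_v=\nu_v\psi+\tilde O(\varepsilon^2),\qquad\nu_v=\sum_\alpha(N_v^\alpha-\lambda).\tag{6}$$

*Step 1: integrating the frozen samples.* Fix durations in $\mathcal E$. Changing a frozen sample from $x_i$ to $x_i'$ multiplies $\prod_\alpha\mathcal W^\alpha$ by

$$1+\sum_j\big(w(x'_i,y_j)-w(x_i,y_j)\big)+\tilde O(\varepsilon^2),$$

where the sum has $O(\Delta)$ terms. Weight the law of the active samples by $\prod_\alpha\mathcal W^\alpha$. Each $y_j$ enters $O(\Delta)$ factors, so its conditional density given the other samples is $1+\tilde O(\varepsilon)$ with respect to $\mu$. By degeneracy, the sum has mean $\tilde O(\varepsilon^2)$ under this law.

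Thus $\Phi$ has bounded differences $\tilde O(\varepsilon^2)$ in the $2W$ frozen samples. McDiarmid's inequality gives $\Phi-\Phi_0\prec\varepsilon^2\sqrt W$, where

$$\Phi_0=\log\mathbb E\Big[\prod_\alpha\mathcal W^\alpha\ \Big|\ \text{durations}\Big].$$

*Step 2: cluster expansion.* Write $\prod_\alpha\mathcal W^\alpha=e^{-p\kappa\ell}\prod_e(1+f_e)$. Each factor is labeled by its replica. It is a *cell* $w_{vv'}$, a *vertex factor* $-c\varphi_v$, or a *pair factor* $-\theta G_{vv'}$.

For a connected set $\Gamma$ of factors, let $\zeta(\Gamma)=\mathbb E[\prod_{e\in\Gamma}f_e\mid\text{durations}]$. A *leaf* is a vertex that lies in exactly one factor of $\Gamma$. Define the *order* of $\Gamma$ by counting 1 for each cell, 2 for each other factor, and 1 for each leaf. By degeneracy, the density at a leaf can be replaced by $\tau_v$. Hence

$$|\zeta(\Gamma)|\le(C\varepsilon\Delta)^{\operatorname{ord}\Gamma}.$$

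We use the criterion of Kotecký and Preiss (1986), in the form of Friedli and Velenik (2017, Chapter 5). Suppose that $\sum_{\Gamma\ni v}|\zeta(\Gamma)|e^{\#\text{vertices of }\Gamma}\le1$ for every $v$. Then the logarithm of the expectation of $\prod(1+f_e)$ is a sum over *clusters*, that is, finite multisets of connected sets whose union is connected. Each term is the product of the $\zeta(\Gamma)$ times a combinatorial coefficient, which is 1 for a single set. The sum of the absolute values of the terms is at most the number of vertices.

At most $(C\Delta)^r$ connected sets of $r$ factors contain a given vertex. So the criterion still holds after multiplying each $\zeta(\Gamma)$ by $(\varepsilon\Delta^3)^{-\operatorname{ord}\Gamma}$. It follows that clusters of total order at least five contribute $\tilde O(\varepsilon^5\ell)$.

The only sets of order below three consist of two copies of a shared cell. They have order two, and by Lemma 1 their value is $(s/\beta)^2+\tilde O(\varepsilon^3)$. Clusters of order at most four that contain a repeated cell therefore contribute

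$$(s/\beta)^2L+\tilde O(\varepsilon^3)L .$$

Every other cluster of order at most four is a single set, of one of the following types:

- **(a)** one cell, or one vertex factor;
- **(b)** two adjacent cells, a cell with a vertex factor at one end, or two vertex factors at one vertex;
- **(c)** one pair factor;
- **(d)** a cycle made of four cells, of two cells and a pair factor, or of two pair factors.

Type (a) has order three and the others have order four. It remains to show that their sum differs from $p\kappa\ell$ by $\prec\varepsilon$. Terms of order four within $O(W)$ of the ends of the block total $\tilde O(\varepsilon^4W)$, so we may add or remove them freely.

*Step 3: sets from one replica.* Fix $\alpha$. The sets without cells give sums of the terms $-c\int\varphi\,\tau_v\,d\mu$ and $-\theta_d\iint G\,\tau_v\otimes\tau_{v+d}\,d\mu\,d\mu$. These are centered, because the $\tau_v$ are independent and centered. Set $\tau_v=0$ when a duration at $v$ exceeds $\Delta$. This changes nothing on $\mathcal E$ and changes the means negligibly. McDiarmid's inequality shows that the sums are $\prec\varepsilon^3\sqrt\ell$.

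Each set containing a cell lies in one component of replica $\alpha$. The sets in a component are exactly the terms of $Y$, so their values add up to $\mathbb E[Y\mid\text{durations}]$. The components, marked with all $p$ durations at their vertices, are i.i.d. Set the contribution of a component to zero if one of its marks exceeds $\Delta$. After subtracting $\kappa\cdot\mathrm{cols}$, these contributions have negligible mean, by the definition of $\kappa$. They are bounded by $\tilde O(\varepsilon^3)$ times the size of the component.

By the maximal form of Bernstein's inequality, their partial sums over at most $\ell$ components are $\prec\varepsilon^3\sqrt\ell$. The last, incomplete component contributes $\prec\varepsilon^3$. Hence each replica contributes $\kappa\ell$, with error $\prec\varepsilon$.

*Step 4: sets from several replicas.* These have type (b) or (d). Consider first a cycle in which some replica supplies exactly one cell. Given the other replicas, this cell must lie in a set with $\tilde O(1)$ cells per column, and it closes $\tilde O(1)$ cycles. By Lemma 3(ii), such cycles contribute $\prec\varepsilon^4\sqrt\ell$.

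In any other cycle of four cells, two replicas supply two cells each. The two cells of a replica must be adjacent, since a monotone path cannot contain both antidiagonal corners of a rectangle. Write $v'\sim_\alpha v$ if $\{v,v'\}$ is a cell of replica $\alpha$, and define

$$X_v^\alpha=\sum_{v'\sim_\alpha v}\nu_{v'}-c,\qquad I^\alpha_{v,d}=\mathbb 1\{v\text{ and }v+d\text{ have a common neighbor in }\alpha\}-\theta_d .$$

By (6), up to $\tilde O(\varepsilon^5)$, the three kinds of sets in (b) have values $\nu_{v'}\nu_{v''}\|\varphi\|^2$, $-c\nu_{v'}\|\varphi\|^2$ and $c^2\|\varphi\|^2$, where $v',v''$ are the leaves. Those in (d) have values $\|G\|^2$, $-\theta_d\|G\|^2$ and $\theta_d^2\|G\|^2$. The remaining sum is therefore

$$\sum_{\alpha<\gamma}\sum_v\Big(\|\varphi\|^2X_v^\alpha X_v^\gamma+\|G\|^2\sum_{d\le\Delta}I^\alpha_{v,d}I^\gamma_{v,d}\Big)+\tilde O(\varepsilon^5\ell+\varepsilon^4L).\tag{7}$$

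*Step 5: cancellation in (7).* The coefficients in (7) are $O(\varepsilon^4)$. It suffices to show that each sum over $v$ of a product of two factors is $\prec\varepsilon\ell$. We treat rows; columns are symmetric.

The constants $c$ and $\theta_d$ center the factors. To see this, suppose that all durations have parameter $z_0$, and consider a row $i$ far from the start. Columns then change at independent ticks with probability $1/\lambda$. Rows $i$ and $i+d$ share a column with probability

$$z_0\,(\mathbf Ez_0^N)^{d-1}=z_0\Big(\frac{z_0}{1+z_0}\Big)^{d-1}=\theta_d .$$

The columns meeting row $i$ have expected number $2-1/\lambda$ and expected total duration $\lambda+2(\lambda-1)$. So $\sum_{v'\sim_\alpha i}(N^\alpha_{v'}-\lambda)$ has mean $\lambda-1=c$. The other replicas add independent centered terms. Thus $X$ and $I$ have mean zero, up to a negligible error once row $i$ is at least $\Delta$ rows from the start.

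Now condition on the samples. Let $j_\alpha(i)$ be the first column of replica $\alpha$ in row $i$. Let $\mathcal F_i$ be generated by the trajectories of $\alpha$ and $\gamma$ until they enter row $i$, and by the durations, in all replicas, of the columns before $\max(j_\alpha(i),j_\gamma(i))$. This is a filtration. Given $\mathcal F_i$, the unrevealed and residual durations are independent and geometric.

By Lemma 3(ii), the number of rows with $|j_\alpha(i)-j_\gamma(i)|\le4\Delta^2$ is $\prec\sqrt\ell\le\varepsilon\ell$. Consider any other row $i$, say with $\gamma$ ahead, and the product indexed by row $i+\Delta+1$. Set each factor to zero if a duration it uses exceeds $\Delta$, counting only the residual duration of the current column. This changes nothing on $\mathcal E$. The product is then $\tilde O(1)$ and $\mathcal F_{i+4\Delta}$-measurable.

Replica $\alpha$ advances at most $\Delta$ columns per row, so its factor involves only columns before $j_\gamma(i)$. That factor is determined by $\mathcal F_i$ and the row durations of $\alpha$. The factor of $\gamma$ is determined by the row durations of $\gamma$, the residual duration of its current column, and the durations of later columns. The two factors are therefore independent given $\mathcal F_i$.

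The factor of $\gamma$ uses $O(\Delta^2)$ geometric variables, each within $O(\varepsilon)$ in total variation of the law with parameter $z_0$. Its conditional mean is thus $\tilde O(\varepsilon)$, and so is that of the product. Split the rows into residue classes modulo $4\Delta$ and apply Azuma's inequality to each class. The sum is $\prec\varepsilon\ell+\sqrt\ell$, which completes the proof. ∎

### A.3 Proof of Proposition 2

Let $\mathcal E'\subset\mathcal E$ be the event that the replicas have the prescribed exits. Then

$$\mathbb E\Big[\prod_\alpha U(u_\alpha,u'_\alpha)\ \Big|\ \text{frozen}\Big]=\mathbb E\big[e^\Phi;\mathcal E'\mid\text{frozen}\big].$$

Put $V=(s/\beta)^2L$, so that $V\prec\varepsilon^2\sqrt\ell=\tilde O(n^{-1/12})$. By Lemmas 3(ii) and 4, the following hold on $\mathcal E$ outside an event of negligible probability:

- the samples are typical;
- $\Phi=V+\tilde O(\varepsilon)$ and $V=\tilde O(n^{-1/12})$;
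- every window of $\sqrt n$ columns contributes $\tilde O(\varepsilon^2n^{1/4})=\tilde O(\varepsilon)$ to $V$.

Also $\mathbb E[e^{2\Phi}+e^{2V};\mathcal E]\le C$. By Cauchy–Schwarz, the exceptional event makes a negligible contribution on average. There are polynomially many integer endpoints. By Markov's inequality and a union bound, this contribution stays negligible given the frozen samples, for all endpoints, outside a set of negligible probability.

Admissibility gives $g_\ell(u'-u)\ge e^{-C\rho^2}$, and $\rho^2=o(\Delta)$. So negligible errors remain negligible after division by $\prod_\alpha g_\ell(u'_\alpha-u_\alpha)$.

Fix typical samples. The replicas are independent, and by Lemma 3(i) their exits have probability $(1+\tilde O(\varepsilon))\prod_\alpha g_\ell(u'_\alpha-u_\alpha)$. In the last block there is an extra factor $(1-z_0)^p$, which the normalization of $U$ cancels. Condition on these exits. Off the exceptional event,

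$$e^V=1+V+\tfrac12V^2+\tilde O(n^{-1/4}).$$

Since $V$ is polynomially bounded, the duration restrictions can be dropped from its first two moments at negligible cost.

The same expansion holds in expectation for the exponent in (1). Indeed, the local time of a Brownian bridge over an interval of length $r$ has Gaussian tails on the scale $\sqrt r$, uniformly in its endpoints. It remains to compare the first two moments of $V$ and of $\sigma^2\sum_{\alpha<\gamma}\mathcal L_{\alpha\gamma}$.

These moments are sums, respectively integrals, over one or two meeting points. In both models, discard meetings within time $\sqrt n$ of an end of the block, and pairs of meetings within time $\sqrt n$ of each other. By the window bounds, this costs $\tilde O(\varepsilon)$.

For the remaining terms, the Markov property and Lemma 3(i) express each probability as the corresponding product of Brownian bridge densities, times $(1+z_0)^2$ per meeting. The error is a factor $1+\tilde O(\varepsilon)$ plus a negligible term. Each meeting thus carries the coefficient $(1+z_0)^2s^2/\beta^2=\sigma^2$.

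Finally, for $r\ge\sqrt n$, changing $r$ and $u$ by $O(1)$ changes $g_r(u)$ by a factor $1+\tilde O(\varepsilon)$ plus a negligible term. We may therefore replace the sums by integrals, and the integer offsets by the real ones. The two moments agree up to $\tilde O(\varepsilon)$, and (1) gives the proposition. ∎
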